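# The Exact Parameter Cost of Closing the Structural Gap in Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Gong and Li bound the fitting error of a classifier above and below by its gradient norm. The logarithms of the two bounds differ by the log condition number of the structural matrix, which we call the structural gap. Under an independence assumption, the gap is small once the parameter count is polynomial in the number $C$ of classes. We determine what it costs to control the gap through the architecture instead.

For depth-$L$ networks with piecewise linear activations, biases, skip connections and arbitrary weight sharing within layers, we find the least number of parameters for which the gap can vanish on a set of positive measure. It is at most $8L$ when $C\le 8$. When $C\ge 9$ it is a tower of exponentials of height $\lceil\log_2L\rceil$. With ten classes it equals $131{,}072$ at depth four and exceeds $2^{16384}$ at depth five. For linear networks of depth at least three, any finite bound on the gap that holds at all parameters already requires doubly exponential size. That lower bound is exact at depth three.

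## 1 Introduction

Over-parameterization is the usual explanation for the success of gradient methods on deep networks, and it is most often analyzed at infinite width [1]. Qi, Gong and Li [2] proposed an account at finite size. For a model with $C$ outputs and $P$ parameters, their *structural matrix* $A_x$ is the $C\times C$ Gram matrix of the output gradients at one input $x$. For a Fenchel–Young loss $\ell$, a prediction $p$ and a target $q$, their Theorem 3 gives
$$\frac{\|\nabla_\theta\ell\|^2}{\lambda_{\max}(A_x)}\le\|p-q\|^2\le\frac{\|\nabla_\theta\ell\|^2}{\lambda_{\min}(A_x)}.\tag{1}$$
The slack is measured by $G=\log(\lambda_{\max}/\lambda_{\min})$, one of the three terms of their structural error. We call it the *structural gap*. Their Theorem 4 assumes that the output gradients are independent uniform points of a ball. It obtains a gap of order $C\sqrt{\log C/P}$, whatever the depth.

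**Motivation.** The experiments in [2] suggest that independence fails early in training and in the presence of skip connections. One would therefore like an architecture that needs no such assumption. The strongest goal is $G=0$, which turns (1) into an identity. A weaker goal is some finite bound on $G$ at every parameter, and hence along every training run. We ask how many parameters each goal requires.

**Contribution.** Define $d(n)=1,2,4,4,8,8,8,8$ for $n=1,\dots,8$, and $d(n+8)=16\,d(n)$. Thus $d(n)\ge2^{n/2-1}$. Put $d_0=C$ and $d_{k+1}=d(d_k)$. For $L\ge2$ let
$$P^*(C,L)=(2^H-L)\,d_{H-1}+(2L-2^H)\,d_H,\qquad H=\lceil\log_2L\rceil .$$

1. A depth-$L$ network with $P^*(C,L)$ parameters has zero gap everywhere (Theorem 2).
2. A linear network of depth $L\ge3$ with uniformly bounded gap has $P\ge d_1+(L-1)d_2$, however large the bound. This equals $P^*$ for $L=3$ (Theorem 3).
3. If a piecewise linear network has zero gap on a set of positive measure where it has full depth, then $P\ge P^*(C,L)$ (Theorem 4). The construction is thus exactly optimal for every $C$ and $L\ge2$.

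**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the results and their proofs. Section 5 evaluates the formula, and Section 6 concludes.

## 2 Related Work

The matrix $A_x$ is a diagonal block of the empirical neural tangent kernel. It becomes scalar at infinite width [1], and Mohamadi, Bae and Sutherland [3] bound its distance from a scalar matrix at finite width. Qi [4, 5] develops the framework of [2] and again argues that more parameters reduce the eigenvalue ratio. These works give upper bounds under randomness assumptions.

A map that is affine in each layer and has zero gap is a polynomial *harmonic morphism* [6]. Quadratic harmonic morphisms correspond to Clifford systems [7], and our case $L=2$ is the classical theory of Hurwitz, Radon and Adams [8, 9]. Baird and Ou [10] treat multilinear maps that also preserve norms. That harmonic morphisms can be composed is standard, and our construction is such a composition.

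To our knowledge, the best lower bounds previously available at higher depth were the singly exponential one inherited from $L=2$ and the degree bound $P\ge L(C-2)+2$ [11]. Dimension bounds for approximate Clifford relations [12, 13] are also singly exponential. Our contribution is the two lower bounds for $L\ge3$.

Three steps of the proofs adapt known ideas. Characteristic classes are a standard tool for matrix spaces of constant rank [14]. Lemma 5 resembles the nilpotency of 2-Engel Lie algebras [15]. Lemma 7 takes the homology of a square-zero operator, as Duflo and Serganova do [16].

## 3 Preliminaries

### 3.1 Notation

1. Spaces are real, Euclidean and finite-dimensional unless complexified. Inner products extend bilinearly. A vector $e\in\mathbb C^C\setminus\{0\}$ is *null* if $\langle e,e\rangle=0$. Such a vector is a multiple of $e_1+ie_2$ with $e_1,e_2$ real and orthonormal.
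2. "Gap at most $\log K$" means $\lambda_{\max}\le K\lambda_{\min}$. This allows $A_x=0$.
3. Cohomology has coefficients in $\mathbb F_2$. We write $\mathbb P(U)$ for projective space and $\mathrm{sw}$ for Stiefel–Whitney classes.

### 3.2 Lemmas

We use two classical theorems, together with textbook facts on projective bundles, Clifford modules and $SU(2)$.

**Lemma 1** (Hurwitz, Radon; Adams [8, 9]).

(a) There are real $d(n)\times d(n)$ matrices $\Gamma(y)$, linear in $y\in\mathbb R^n$, that are orthogonal whenever $\|y\|=1$.

(b) If real $r\times r$ matrices depend linearly on $y\in\mathbb R^n$ and are invertible for all $y\ne0$, then $d(n)$ divides $r$.

**Lemma 2** (Milnor [17]). A real vector bundle of rank $\delta$ over the sphere $S^\delta$ can have $\mathrm{sw}_\delta\neq0$ only if $\delta\in\{1,2,4,8\}$.

### 3.3 Setting and Basics

Fix an input $h_0=x$. A network has parameters $\theta_i\in\mathbb R^{p_i}$, with $P=\sum_ip_i$, and computes
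$$h_i=\sigma_i\big(B_i(\theta_i)(h_0,\dots,h_{i-1})+b_i(\theta_i)\big),\qquad f_\theta(x)=h_L\in\mathbb R^C.$$
The matrix $B_i$ and the vector $b_i$ are arbitrary affine functions of $\theta_i$. Each $\sigma_i$ is continuous and affine on each of finitely many polyhedra covering its domain. This includes dense, convolutional and residual layers with ReLU or max-pooling. Widths are unrestricted. Different layers do not share parameters.

Choosing one affine piece of each $\sigma_i$ gives a polynomial map that is affine in each $\theta_i$. We call it a *piece* of the network. Outside a set of measure zero, the network agrees locally with one of its pieces. A piece has *full depth* if its degree is $L$, that is, if its paths through a trainable weight in every layer do not all vanish or cancel. Without this condition one could add idle layers. A *linear network* has every $\sigma_i$ equal to the identity, and so has one piece.

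## 4 Main Results

### 4.1 Problem Formulation

**Definition 1.** Let $T_e(\theta_1,\dots,\theta_L)$ be linear in $e\in\mathbb R^C$ and in each $\theta_i$. The form $T$ is *$K$-conformal* if
$$\|\nabla_{\theta_i}T_e\|^2\le K\|\nabla_{\theta_i}T_{e'}\|^2$$
for all $i$, all $\theta$ and all unit vectors $e,e'$. It is *conformal* if $K=1$.

**Proposition 1.** Let $g$ be a piece of full depth, and let $T_e$ be the degree-$L$ part of $\langle e,g\rangle$. If $g$ has gap at most $\log K$ everywhere, then $T$ is $K$-conformal. If $g$ has zero gap on a set of positive measure, then $T$ is conformal.

*Proof.* We have $e^\top A_xe=\|\nabla\langle e,g\rangle\|^2$, and $t^{1-L}(\nabla\langle e,g\rangle)(t\theta)\to\nabla T_e(\theta)$ as $t\to\infty$. So the full gradients of $T$ satisfy the inequality. Setting $\theta_i=0$ removes the gradients in all other layers and does not change $\nabla_{\theta_i}T_e$.

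For the second claim, the traceless part of $A_x$ is a polynomial in $\theta$. If it vanishes on a set of positive measure, it vanishes everywhere. ∎

Fixing some layers preserves $K$-conformality. When two layers remain, $T_e$ is a matrix whose left and right kernels do not depend on $e\ne0$. Lemma 1(b) gives
$$d_1\mid\operatorname{rank}T_e.\tag{2}$$
Hence $p_i\ge d_1$ for every layer of a nonzero form. For $C\le8$ we have $P^*=Ld_1$, so this already proves both lower bounds in that range.

### 4.2 Networks with Zero Gap

**Theorem 2.** For all $C\ge1$ and $L\ge2$, some linear network of full depth $L$ with $P^*(C,L)$ parameters has zero gap at every parameter.

*Proof.* Take a binary tree with $2^H-L$ leaves at depth $H-1$ and $2L-2^H$ leaves at depth $H$. Each node at depth $k$ carries a vector in $\mathbb R^{d_k}$. The leaves carry $\theta_1,\dots,\theta_L$. A node whose children carry $a,b$ carries the vector $m(a,b)$ defined by $\langle y,m(a,b)\rangle=a^\top\Gamma(y)b$. The root is the output.

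Backpropagating $y$ to $a$ gives a vector of norm $\|y\|\|b\|$, and symmetrically for $b$. So $\|\nabla_{\theta_i}T_e\|$ is $\|e\|$ times the product of the norms of the siblings along the path to leaf $i$. The gap is therefore zero. The output is not identically zero, because $m(\cdot,b)$ is onto for $b\neq0$.

Finally, every multilinear map is a linear network: take $h_0=1$ and $h_i=h_{i-1}\otimes\theta_i$ for $i<L$. ∎

To obtain a model that is nonlinear in a vector input, replace a leaf by the entrywise absolute value $|\Theta x|$ with $\Theta$ a trainable matrix. The gap stays zero for all $x$, away from the kinks.

### 4.3 Bounded Gap

In the lemmas below, $C\ge9$, so $16\mid d_1$. We study three layers at a time.

Let $T_e(u,v,w)$ be $K$-conformal on $U\times V\times W$. For a given $e$, define a commutative product of vectors from different spaces by
$$\langle uv,w\rangle=\langle uw,v\rangle=\langle vw,u\rangle=T_e(u,v,w).$$
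A product of subspaces means the span of the products. Whether $uv=0$ does not depend on the real vector $e\ne0$, and neither does the subspace $uV$.

For $z$ in one of the three spaces, let $M_z(e)$ denote multiplication by $z$. It is a symmetric operator on the sum of the other two spaces, and it exchanges them. The *rank* of $z$ is the rank of either block. The *reduction of $T$ by $z$* restricts the other two spaces to the kernels of $z$ and keeps the space containing $z$ whole.

**Lemma 3.** Every reduction of $T$ is $K$-conformal.

*Proof.* Say $z\in W$. The gradient in $W$ is unchanged. If $vz=0$, the new gradient in $U$ is the projection of $vw$ onto $(Vz)^\perp$. Its norm is $\min_{v'}\|vw+v'z\|$. For each $v'$,
$$vw+v'z=\lim_{t\to0}t^{-1}(v+tv')(z+tw),$$
so the squared norms of this vector at unit $e,e'$ are within a factor $K$. The same then holds for the minima. The gradient in $V$ is treated symmetrically. ∎

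Start with $T\ne0$. Repeatedly discard the directions with $M_z=0$ and pass to a nonzero reduction by a nonzero vector. The process ends at a nonzero *terminal* form. In it every nonzero $z$ has positive rank, and for $a,b$ in the other two spaces,
$$az=bz=0\ \Longrightarrow\ ab=0.\tag{3}$$

**Lemma 4.** After renaming the spaces, a terminal form satisfies one of the following.

(i) Every $M_w(e)$ with real $w,e\neq0$ is invertible, $\dim W\ge d_1$, and $\dim U=\dim V\ge d(\dim W)$.

(ii) There are nonzero subspaces $U_0,V_0,W_0$ of a common codimension $r\ge d_2$, with $\dim U_0\ge d_1$, such that each nonzero vector in one of them has the other two as its kernels.

*Proof.* Suppose first that no nonzero vector has two nonzero kernels, and let $W$ be the smallest space. Then $uw\ne0$ and $vw\neq0$ for all nonzero $u,v,w$. Lemma 1(b) and (2) give (i).

Otherwise, by (3), there are nonzero $u,v,w$ with all pairwise products zero. Again by (3), $v$ and $w$ have the same kernel $U_0\subset U$. Define $V_0$ and $W_0$ likewise, and call the triple a *cell*. Any nonzero vector of $U_0$ can replace $u$, so its kernels are $V_0$ and $W_0$. The same holds in the other two spaces.

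The three codimensions equal a common rank $r>0$, and $d(\dim U_0)\mid r$ by Lemma 1(b). So (ii) holds if some cell contains a space of dimension at least $d_1$.

Assume no cell does. By (2), all ranks are then at most $r$. Thus every nonzero vector lies in exactly one cell, and all cells have the same $r$. We derive a contradiction.

Kernels of constant rank vary continuously, so the cells form a compact subset $\mathcal B$ of a product of Grassmannians. Let $\xi$ be the bundle over $\mathcal B$ with fibre $U_0$, and let $\delta$ be its rank. Its projective bundle is $\mathbb P(U)$. Likewise $\mathbb P(W)$ is a projective bundle over $\mathcal B$.

By the projective bundle theorem, $H^*(\mathbb P(U))=\mathbb F_2[s]/(s^{r+\delta})$ is free over $H^*(\mathcal B)$ on $1,s,\dots,s^{\delta-1}$. Counting dimensions gives $H^j(\mathcal B)=0$ for $0<j<\delta$. Hence $\mathrm{sw}(\xi)=1+y$, where $y$ pulls back to $s^\delta\ne0$.

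Choose $U'\supset U_0$ of dimension $\delta+1$. The map $\mathbb P(U')\to\mathcal B$ factors through $\mathbb P(U')/\mathbb P(U_0)=S^\delta$, and $y$ stays nonzero on $\mathbb P(U')$. Lemma 2 gives $\delta\le8$.

Now pull $\xi^\perp$ back to $\mathbb P(\mathbb R^C)\times\mathbb P(W)$. Its total class is $1+y+y^2+\cdots$, and $y$ stays nonzero there. For fixed $e_1$, the maps $M_w(e)M_w(e_1)^{-1}$, taken on the complements of the kernels, are automorphisms of $U_0^\perp$. They are linear in $e$ and unchanged by scaling $w$.

So $\xi^\perp\otimes\lambda\cong\xi^\perp$, where $\lambda$ is the tautological line bundle on $\mathbb P(\mathbb R^C)$. With $t=\mathrm{sw}_1(\lambda)$,
$$\sum_j\mathrm{sw}_j(\xi^\perp)(1+t)^{r-j}=\sum_j\mathrm{sw}_j(\xi^\perp).$$
The terms $j=0$ and $j=\delta$ give $(1+t)^r=(1+t)^{r-\delta}=1$ in $\mathbb F_2[t]/(t^C)$. Thus $(1+t)^\delta=1$, which forces $\delta\ge C\ge9$. This contradicts $\delta\le8$. ∎

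**Theorem 3.** Suppose a linear network of full depth $L\ge3$ has gap at most $\log K$ at every parameter, for some finite $K$. Then $P\ge d_1+(L-1)d_2$.

*Proof.* We may assume $C\ge9$. Take $T$ from Proposition 1 and a point where it is nonzero. Fixing all but three layers there gives a nonzero trilinear form. Its terminal form lives on subspaces of those three layers. By Lemma 4, two of the three have dimension at least $d_2$. So at most one layer has $p_i<d_2$, and that layer has $p_i\ge d_1$. ∎

### 4.4 Zero Gap

For $K=1$ we can do more than locate a terminal form. We will decompose every three-layer form, and then show that the decompositions for different triples of layers fit into one tree. From now on $T$ is conformal.

#### 4.4.1 Null directions

For real $z$ we have $M_z(e)^2=\langle e,e\rangle N_z$, with $N_z\succeq0$ independent of $e$. This identity extends to complex $e$. At a null $e$ it gives $(az)z=0$. Polarizing, we obtain
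$$(az)z'=-(az')z\tag{4}$$
whenever $z,z'$ lie in one space and $a$ lies in another. In particular, $\langle uv,u'v'\rangle$ is skew in $(u,u')$ and in $(v,v')$.

Moreover, $N_z$ commutes with $M_z(e)$, and $M_z(e)M_z(\bar e)+M_z(\bar e)M_z(e)=2\langle e,\bar e\rangle N_z$. Therefore
$$\ker M_z(e)=(\ker N_z)_{\mathbb C}\oplus\operatorname{im}M_z(e).\tag{5}$$
So each block of $M_z(e)$ has an isotropic image whose dimension is half the rank of $z$.

**Lemma 5.** At a null $e$, for all $v_i\in V$ and $w_i\in W$,
$$((((v_1w_1)w_2)w_3)v_2)v_3=0 .$$

*Proof.* Repeated use of (4) gives
$$\begin{aligned}(((uw)w')v)v'&=-((w'v)(uw))v'=((w'v)v')(uw)\\&=-(((w'v)v')u)w=((uv')(w'v))w\\&=-(((uv')v)w')w=-(((uv)v')w)w'.\end{aligned}\tag{6}$$
Let $\Pi$ be the product in the lemma. Put $v^*=(v_1w_1)w_2$ and $w^*=(w_3v_2)v_3$. By (4), three consecutive factors from one space can be permuted cyclically. Hence
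$$\Pi=((w_3v^*)v_2)v_3=w^*v^*=((v_1w^*)w_1)w_2=((((v_1w_3)v_2)v_3)w_1)w_2.$$
By (6) with $u=v_1w_3$, the last expression equals $-((((v_1w_3)w_1)w_2)v_2)v_3=-\Pi$. ∎

#### 4.4.2 Absorbing subspaces

In the three-leaf tree of Theorem 2, a change of $e$ can be imitated by changing the leaf next to the root. We look for this behaviour in general.

**Definition 2.** A subspace $W'\subset W$ is *absorbing* if the space $X=\{M_w(e):w\in W'\}$ is nonzero and independent of the real vector $e\ne0$. The same definition applies in $U$ and $V$.

Sums of absorbing subspaces are absorbing. It suffices to compare orthonormal pairs $e_1,e_2$, since any two vectors have a common orthogonal vector. If $W'\ne0$ is spanned by products, then $X\neq0$ automatically, because $T_e(u,v,uv)=\|uv\|^2$.

We will use the following test. Let $u$ and $V'\subset V$ be real, with $uV'$ independent of real $e\neq0$. Then
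$$\langle uV',UV\rangle=0\text{ at }e_1+ie_2\ \Longrightarrow\ \{M_w(e_1)\}_{w\in uV'}=\{M_w(e_2)\}_{w\in uV'}.\tag{7}$$
Indeed, let $w_k$ be the product $uv$ at $e_k$. The hypothesis says $M_{w_1+iw_2}(e_1+ie_2)=0$, whose real part is $M_{w_1}(e_1)=M_{w_2}(e_2)$.

Let $W'$ be absorbing. Give $X$ the Frobenius norm, and give $W'$, modulo vectors with $M_w=0$, the norm $(\operatorname{tr}N_w)^{1/2}$. For unit $e$, the map $Y(e):w\mapsto M_w(e)$ is an isometry onto $X$. The maps $Y(e)Y(e')^{-1}$ generate a group $\mathcal G$ of isometries of $X$, under which $x\mapsto x^2$ is invariant.

Each irreducible $\mathcal G$-submodule of $X$ comes from an absorbing subspace, which we call *irreducible*. Its dimension is a multiple of $d_1$ by Lemma 1(b). On it Schur's lemma gives $x^2=\|x\|^2Z$ for a fixed $Z\succeq0$. We call $S=\operatorname{im}Z=S_U\oplus S_V\subset U\oplus V$ its *range*. At a null $e$, we call its operators $M_w(e)$, with $w$ complex, the *creation operators*.

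**Lemma 6.** Let $S$ be the range of an irreducible absorbing subspace.

(a) If $\phi:\mathbb C^C\to S_{\mathbb C}$ is linear and the creation operators at every null $e$ kill $\phi(e)$, then $\phi=0$.

(b) For each null $e$ there is a real subspace $R=R_U\oplus R_V\subset S$ with two properties.

- It lies in the sum of the images of products of three creation operators at $e$.
- For all $e'$ in a set of null vectors spanning $\mathbb C^C$, no nonzero vector of $S_{\mathbb C}$ orthogonal to $R$ is killed by all products of two creation operators at $e'$.

*Proof.* The operators $Z^{-1/2}x$ make $S$ a module for the Clifford algebra of $X$. Write $\dim X=4m$, so that $m\ge4$.

Fix a three-dimensional space $E\subset\mathbb R^C$. The maps $Y(e)$ make $W'\oplus X$ a Clifford module for $E$. So $\mathrm{Spin}(E)=SU(2)$ acts on $W'$ and $X$, with $Y$ equivariant. Since $SU(2)$ is simply connected, its action on $X$ lifts to $\mathrm{Spin}(X)$. It therefore acts on $S$, preserving $S_U$ and $S_V$.

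Identify $E_{\mathbb C}$ with $\mathrm{Sym}^2\mathbb C^2$, so that its null vectors are $e=\zeta^2$. Take weights for the circle subgroup that fixes the line of $\zeta$, with $\zeta$ of weight one. The spaces $W'$ and $X$ have weights $\pm1$. The map $Y(e)$ raises weights by two and has rank $2m$. So the creation operators form the weight-one space $X_e$, which is maximal isotropic.

Thus $S_{\mathbb C}$ is a sum of copies of the exterior algebra $\Lambda X_e$. Creation operators act by exterior multiplication, up to the commuting factor $Z^{1/2}$, and $\Lambda^kX_e$ has weight $k-m$. Write
$$S_{\mathbb C}=\bigoplus_{k\le m}\mathrm{Sym}^k\mathbb C^2\otimes F_k .$$
The vectors killed by all creation operators form $\zeta^m\otimes F_m$. Those killed by all products of two form $(\zeta^m\otimes F_m)\oplus(\zeta^{m-1}\otimes F_{m-1})$.

(a) Take four pairwise nonproportional vectors $\zeta_j$. Their squares satisfy a linear relation with no zero coefficient, while their $m$-th powers are linearly independent. Since $\phi(\zeta_j^2)\in\zeta_j^m\otimes F_m$, all four values vanish.

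(b) Let $R_{\mathbb C}$ be the sum of the weight spaces for $-1,0,1$. It is stable under conjugation, and it depends only on the real plane of $e$. It lies in exterior degrees at least $m-1\ge3$, which gives the first property.

Let $e'=\eta^2\in E_{\mathbb C}$ be proportional to neither $e$ nor $\bar e$. Then $\eta^k$ has a nonzero component in every weight of $\mathrm{Sym}^k\mathbb C^2$, which gives the second property. These $e'$ span $\mathbb C^C$ as $E$ varies over the spaces containing the plane of $e$. ∎

The next lemma carries an absorbing subspace back through a reduction.

**Lemma 7.** Let $T'$ be the reduction of $T$ by a vector $z$ in $U$ or in $W$. Suppose $T'$ has an irreducible absorbing subspace in its third space, with range $S$. Put $V'=V$ if $z\in U$, and $V'=\{v:vz=0\}$ if $z\in W$. Then $S_UV'$, computed in $T$, is absorbing for $T$.

*Proof.* We first compare the two products at a null $e$. Let $\mathcal K=\ker M_z(e)$ and $\mathcal I=\operatorname{im}M_z(e)$. By (4), multiplication by the space of $z$ preserves both, and $\mathcal I\mathcal K=0$. By (5) and induction, an iterated product of vectors of $T'$ has the same value in $T$ and in $T'$ modulo $\mathcal I$. The values are equal when they lie in the space of $z$.

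For $u\in S_U$, the space $uV'$ is the image of a multiplication map of $T$ or of $T'$. So it is independent of real $e\ne0$, and it is nonzero when $u\ne0$.

Fix a null $e=e_1+ie_2$ and take $R$ from Lemma 6(b). Each $u\in R_U$ is a sum of products $((v_1w_1)w_2)w_3$ computed in $T'$. Computing them in $T$ instead does not change $uv$ for $v\in V'$. Lemma 5 gives $(uv)v'=0$ for all $v'\in V$, that is, $\langle uV',UV\rangle=0$. By (7), the space $R_UV'$ has the same operators at $e_1$ and at $e_2$.

It remains to prove $R_UV'=S_UV'$. Let $w$ be real and orthogonal to $R_UV'$. At a null $e'$, let $\mathcal P$ be the projection of $V'_{\mathbb C}w$ to $(S_U)_{\mathbb C}$. Then $\mathcal P$ is orthogonal to $R$.

The annihilator of $\mathcal P$ in $(S_U)_{\mathbb C}$ is $\{u:uw=0\}$, with the product taken in $T$ if $z\in U$ and in $T'$ if $z\in W$. We have $((uw_1)w_2)w=((uw)w_1)w_2$, and when $z\in U$ the vector $(uw_1)w_2$ is the same in both forms. So the annihilator is invariant under products of two creation operators. By transposition, so is $\mathcal P$.

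These products generate a nilpotent algebra. If $\mathcal P\ne0$, it therefore contains a nonzero vector killed by all of them. Lemma 6(b) now gives $\mathcal P=0$ for a spanning set of $e'$. By linearity in $e'$, the vector $w$ is orthogonal to $S_UV'$. ∎

**Lemma 8.** Every nonzero conformal trilinear form has an absorbing subspace in one of its three spaces.

*Proof.* By Lemma 7 and renaming, it suffices to treat the two cases of Lemma 4. By (7), it suffices to find a real $u_0\neq0$ with $\langle u_0V,UV\rangle=0$ at every null $e$.

*Case (i).* For real nonzero $u,v$, the spaces $uV$ and $Uv$ at a null $e$ are isotropic of dimension $\frac12\dim W$. If $uv=0$, they are orthogonal by (4), and hence equal. Since $\dim V>2\dim W$, any two nonzero $u,u'$ have a common nonzero $v$ in their kernels. Thus $uV=u'V$, and all of $UV$ is isotropic.

*Case (ii).* Fix nonzero $u_0\in U_0$ and $v_0\in V_0$. For nonzero $a\in U_0$,
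$$uv_0-av=\lim_{t\to0}t^{-1}(a+tu)(v_0-tv).$$
So the solutions of $uv_0=av$ do not depend on real $e\neq0$. They define a linear bijection $\iota_a:V_0^\perp\to U_0^\perp$ with $av=(\iota_av)v_0$ for all $e$. Put $\iota=\iota_{u_0}$ and $b_a=\iota^{-1}\iota_a$. Then $b_a$ is linear in $a$, it is invertible for $a\ne0$, and $av=u_0(b_av)$.

At a null $e$, define a trilinear form on $(V_0^\perp)_{\mathbb C}$ by
$$\tau(v,v',v'')=\langle u_0v,(\iota v'')v'\rangle=\langle(\iota v)v_0,(\iota v'')v'\rangle .$$
By (4), it is alternating. Also $\tau(b_av,v',v'')=\langle av,(\iota v'')v'\rangle$ is skew in $(v,v')$. Hence $b_a$ can be moved freely among the three arguments, and
$$\tau(b_ab_{a'}v,v',v'')=\tau(v,b_av',b_{a'}v'')=\tau(b_{a'}b_av,v',v'').$$
So the $b_a$ preserve the radical of $\tau$ and commute on the quotient.

If $\tau\ne0$, they have a common eigenvector in that quotient. Its eigenvalue is a real-linear map $U_0\to\mathbb C$, which has a kernel because $\dim U_0>2$. This contradicts invertibility, so $\tau=0$.

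The remaining products in $UV$ lie in $U_0V\subset u_0V$ or in $UV_0$. Both spaces are orthogonal to $u_0V$ by (4). ∎

#### 4.4.3 Decomposition and the tower

**Lemma 9.** Every conformal trilinear form is an orthogonal direct sum of forms of the following kind. After renaming the spaces, there is an orthogonal decomposition $U\oplus V=\bigoplus_t(U_t\oplus V_t)$, invariant under all $M_w(e)$, such that
$$M_w(e)^2=\|e\|^2q_t(w)I\quad\text{on }U_t\oplus V_t$$
for quadratic forms $q_t$.

*Proof.* Assume $T\ne0$. By Lemma 8 we may suppose that $W$ contains an absorbing subspace. Let $W_*$ be the largest one, and let $U_1\oplus V_1$ be the sum of the ranges $S$ of its irreducible parts.

Each $S$ is invariant under every $M_w(e)$. To see this, take $s\perp S$ and let $\phi(e)$ be the projection of $M_w(e)s$ to $S$. A creation operator $x$ satisfies $x\phi(e)=-M_w(e)xs=0$ by (4). Lemma 6(a) gives $\phi=0$.

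By Lemma 7 with $z=0$, the space $W_1=U_1V$ is absorbing. So $W_1\subset W_*$, and its operators vanish on the orthogonal complement of $U_1\oplus V_1$. Hence $T$ is the direct sum of its restrictions to $(U_1,V_1,W_1)$ and to the orthogonal complements. Both are conformal, and the second is handled by induction.

For the first, let $X$ be the operator space of $W_1$. The symmetric bilinear map $Q(x,y)=xy+yx$ is $\mathcal G$-invariant, and
$$[Q(x,y),z]=-[Q(y,z),x]-[Q(z,x),y].$$
Let $x,y,z$ lie in irreducible submodules of $X$. Fix $z$ and one matrix entry, and regard both sides as bilinear forms in $(x,y)$.

The invariant bilinear forms on a pair of real irreducible modules span at most four dimensions. So the right side has rank at most eight. The left side is invariant, so it is zero or has rank at least $d_1\ge16$. It is therefore zero.

Thus the symmetric operators $Q(x,y)$ commute with $X$ and with each other. Their joint eigenspaces give the decomposition. ∎

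**Lemma 10.** Suppose the maximum of a conformal form $T_e(u,v,w)$ over unit vectors is $1$. At a maximizer, let $r_{UV},r_{UW},r_{VW}$ be the multiplicities of the singular value $1$ in the bilinear forms obtained by fixing $w,v,u$ respectively. Then two of them equal some $n$, and the third is at least $d(n)$.

*Proof.* For an orthogonal direct sum,
$$T_e(u,v,w)\le\sum_j\|u_j\|\|v_j\|\|w_j\|\le\max_j\|w_j\|.$$
So $w$ lies in one summand of Lemma 9, and so do $u=vw$ and $v=uw$. Work in that summand, with the spaces named as there.

We have $q_t(w')\le\|w'\|^2$ for all $w'$. Since $v=uw$ is a unit vector, $\|v_t\|=\|u_t\|$ for all $t$, and $q_t(w)=1$ whenever $u_t\ne0$. Hence
$$\|uw'\|^2=\sum_t\|u_t\|^2q_t(w')=\|vw'\|^2 .$$
So $u$ and $v$ have the same top singular space $W'\subset W$. Let $n=\dim W'$, and choose $t$ with $u_t\ne0$. Every unit vector of $W'$ maps $V_t$ isometrically onto $U_t$. Lemma 1(b) gives $r_{UV}\ge\dim U_t\ge d(n)$. ∎

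**Theorem 4.** Let $L\ge2$. Suppose a network has zero gap on a set of positive measure on which it agrees locally with pieces of full depth. Then $P\ge P^*(C,L)$.

*Proof.* We may assume $C\ge9$. There are finitely many pieces, so Proposition 1 gives a nonzero conformal form $T$. Scale it to have maximum $1$ over unit vectors, and fix a maximizer $(e,\theta)$.

Let $r_{ij}$ be the multiplicity of the singular value $1$ when only layers $i$ and $j$ are free. The singular spaces of a conformal bilinear form do not depend on the unit vector $e$. So $d_1\le r_{ij}\le p_i$. The fixed point also maximizes every three-layer restriction. By Lemma 10, among $r_{ij},r_{ik},r_{jk}$ two equal some $n$ and the third is at least $d(n)>n$.

Take a set of at least two layers, and let $n$ be its least $r_{ij}$. Declare $i\sim j$ if $i=j$ or $r_{ij}>n$. The minimum in each triple occurs exactly twice. So $\sim$ is an equivalence relation with exactly two classes, and $r_{ij}\ge d(n)$ inside each class.

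Splitting recursively gives a binary tree whose leaves are the layers. A leaf $i$ at depth $k_i$ has $p_i\ge d_{k_i}$.

We have $\sum_i2^{-k_i}=1$, and $2^j\ge1+j$ for every integer $j$. Hence $\sum_i(H-k_i)\le2^H-L$. The sequence $d_k$ is increasing and convex, since $d_{k+1}\ge2d_k$ for $k\ge1$. Therefore
$$P\ge\sum_i\big[d_H-(H-k_i)(d_H-d_{H-1})\big]\ge Ld_H-(2^H-L)(d_H-d_{H-1}),$$
and the right side is $P^*(C,L)$. ∎

In geometric terms, $P^*(C,L)$ is the least dimension of the domain of a nonzero $L$-linear harmonic morphism to $\mathbb R^C$.

### 4.5 Consequences for Common Techniques

**Random initialization.** Let $P<P^*$, and draw the parameters from any density. Almost surely the gap is nonzero or the active piece lacks full depth. Conditioning on the mask gives the same conclusion with dropout.

**Skip connections and biases.** Both are allowed in Theorems 3 and 4. The optimal network of Theorem 2 uses neither.

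**Balanced layers.** For a multilinear model, zero gap on the product of unit spheres already forces $P\ge P^*$. Let $\mathbb E_i$ average over the $i$-th sphere, and put $F=T_e^2-T_{e'}^2$ for unit $e,e'$. Zero gap says $\sum_ip_i\mathbb E_iF=0$. Pairing with $F$ gives $\sum_ip_i\|\mathbb E_iF\|_{L^2}^2=0$, so $T$ is conformal.

**Smooth activations.** Consider a network without biases or skip connections, with each $B_i$ linear in $\theta_i$. Let its activation $\sigma$ be $C^1$ with $\sigma(0)=0\ne\sigma'(0)$, as for tanh or GELU. Since $\sigma(ty)/t\to\sigma'(0)y$ locally in $C^1$, the maps $t^{-L}f_{t\theta}$ converge in the same sense to a linear network as $t\to0$. If that limit is nonzero, $L\ge3$ and $P<d_1+(L-1)d_2$, then the gap is unbounded in every neighbourhood of the origin.

## 5 Numerical Illustration

The table evaluates $P^*(C,L)$; no experiments are involved. The columns for $L=2,3$ also give the exact cost of any uniform finite bound on the gap of a linear network.

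| Classes | $L=2$ | $L=3$ | $L=4$ | $L=5$ |
|---|---|---|---|---|
| 8 | 16 | 24 | 32 | 40 |
| 9 | 32 | 272 | 512 | $2^{64}+384$ |
| 10 | 64 | 65,568 | 131,072 | $2^{16384}+98{,}304$ |

The last row has the number of outputs used in the MNIST experiments of [2]. The threshold at eight classes comes from the octonions: $8$ is the largest $n$ with $d(n)=n$.

## 6 Conclusion

Under gradient independence, polynomially many parameters make the structural gap small at any depth. Closing it costs exactly $P^*(C,L)$ parameters, which is linear in the depth for at most eight classes and a tower of exponentials from nine classes on. In a linear network of depth at least three, merely keeping the gap bounded at all parameters costs doubly exponentially many.

These results do not rule out a small gap along a particular training run. In particular, Theorem 3 uses parameters with very unequal layer norms. Normalization layers and sharing across layers lie outside our setting. We also leave open whether a finite nonzero bound on the gap of a linear network forces the full count $P^*$ when $L\ge4$.

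## References

1. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
2. B. Qi, W. Gong, L. Li. Towards understanding the optimization mechanisms in deep learning. arXiv:2503.23016.
3. M. A. Mohamadi, W. Bae, D. J. Sutherland. A fast, well-founded approximation to the empirical neural tangent kernel. arXiv:2206.12543.
4. B. Qi. Conjugate learning theory: uncovering the mechanisms of trainability and generalization in deep neural networks. arXiv:2602.16177.
5. B. Qi. Generalized convexity and smoothness via conjugate duality, with applications to deep network training. arXiv:2608.09523.
6. P. Baird, J. C. Wood. *Harmonic Morphisms Between Riemannian Manifolds*. Oxford University Press, 2003.
7. Y.-L. Ou. Quadratic harmonic morphisms and O-systems. *Ann. Inst. Fourier* 47, 1997.
8. J. F. Adams. Vector fields on spheres. *Ann. of Math.* 75, 1962.
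9. J. F. Adams, P. D. Lax, R. S. Phillips. On matrices whose real linear combinations are nonsingular. *Proc. Amer. Math. Soc.* 16, 1965.
10. P. Baird, Y.-L. Ou. Harmonic maps and morphisms from multilinear norm-preserving mappings. *Internat. J. Math.* 8, 1997.
11. R. Ababou, P. Baird, J. Brossard. Polynômes semi-conformes et morphismes harmoniques. *Math. Z.* 231, 1999.
12. W. Slofstra. A group with at least subexponential hyperlinear profile. arXiv:1806.05267.
13. O. Regev, T. Vidick. Bounds on dimension reduction in the nuclear norm. arXiv:1901.09480.
14. K. Y. Lam, P. Yiu. Linear spaces of real matrices of constant rank. *Linear Algebra Appl.* 195, 1993.
15. P. J. Higgins. Lie rings satisfying the Engel condition. *Proc. Cambridge Philos. Soc.* 50, 1954.
16. M. Duflo, V. Serganova. On associated variety for Lie superalgebras. arXiv:math/0509198.
17. J. Milnor. Some consequences of a theorem of Bott. *Ann. of Math.* 68, 1958.
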